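# The Least Margin of Faultless Recognition for Tables Generated by Transitive Monotone Boolean Functions

Claude

*Autonomous unpublished manuscript*

We consider estimate calculating algorithms on tables whose rows are the ones and zeros of a monotone Boolean function of $n$ variables lying at distance at least $\varphi$ from its boundary. The known sufficient condition for faultless recognition requires $\varphi$ to be at least about $n/4$. Among functions invariant under a transitive group of permutations of the variables, we find the least attainable $\varphi$ up to logarithmic factors. For $n\ge20$, some cyclically invariant function is recognized faultlessly at $\varphi=\lceil\sqrt n\,\rceil$. Every transitive function needs $\varphi>\sqrt n/(30\ln^2n)$, and it needs $\varphi>\sqrt{n/(24\ln n+30)}$ if the group is solvable.

*AMS Subj. Classification:* 62H30, 06E30, 05D05

*Key Words:* pattern recognition, monotone Boolean function, margin, transitive group

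## 1. Description of the model and of the problem

An object has $n\ge3$ binary features. We identify it with the set $x\subseteq[n]=\{1,\dots,n\}$ of its unit coordinates and write $\rho$ for Hamming distance. Let $f$ be a nonconstant monotone Boolean function. Its boundary $\Gamma$ consists of the points having a neighbour with the other value of $f$. In [1], the rows of the training and control tables come from the classes

$$D_\alpha^\varphi=\{x: f(x)=\alpha,\ \rho(x,\Gamma)\ge\varphi\},\qquad \alpha=0,1.$$

We call the integer $\varphi$, $0\le\varphi\le n$, the *margin*. A point belongs to one of the classes exactly when $f$ is constant on the ball of radius $\varphi$ about it. By monotonicity,

$$x\in D_1^\varphi\iff f(x\setminus T)=1\ \text{ for all }T,\qquad x\in D_0^\varphi\iff f(x\cup S)=0\ \text{ for all }S,\tag{1}$$

where $S$ and $T$ range over the $\varphi$-element subsets of $[n]$, or *$\varphi$-sets*. Thus $D_1^\varphi$ is closed upwards and $D_0^\varphi$ is closed downwards. The margin is *admissible* if both classes are nonempty. In that case $[n]\in D_1^\varphi$ and $\emptyset\in D_0^\varphi$, and we put

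$$d(\varphi)=\min\{\rho(x,z):x\in D_1^\varphi,\ z\in D_0^\varphi\}.$$

For an admissible margin, [1, Theorem 1 and Corollary 1] state that the extremal estimate calculating algorithm makes no error on any pair of tables if and only if

$$\rho(x,y)<\rho(x,z)\quad\text{whenever $x,y$ lie in one class and $z$ in the other.}\tag{2}$$

An admissible margin satisfying (2) is called *faultless*. We need no other fact about the algorithms.

The problem posed in [1] is to find the least faultless margin. The answer given there is a sufficient condition: if the boundary lies within $\tau$ levels of the middle of the cube, admissible margins from about $n/4+\tau$ onwards are faultless. Such tables are also the subject of an earlier note [2], whose text we have not seen.

We ask how far $n/4$ can be lowered by the choice of $f$. If one feature may dominate the others, the margin falls to $1$ (Section 2). We therefore consider *transitive* functions, which are invariant under some group $G$ of permutations acting transitively on $[n]$. Shift-invariant recognition of cyclic strings, or of images on a torus, is of this kind. We show that the answer for these functions is $n^{1/2+o(1)}$.

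The closest earlier results concern symmetric voting rules and intersecting families. The averaging argument of [3, Theorem 2] and [4, Proposition 2.1] shows that a transitive monotone function is constant on a ball of radius about $\sqrt n$ centred at $\emptyset$ or at $[n]$. Such a ball is no obstacle to (2). We obtain almost the same radius with a centre near the middle of the cube (Corollary 1).

Results about random points, such as the sharp threshold theorem [5], do not supply this centre. For the function in [4] that compares the longest runs of ones and of zeros, a random point of any fixed density in $(0,1)$ is within $O(\ln n)$ of $\Gamma$ with high probability.

## 2. Bounds for the faultless margin

**Theorem 1.**

(a) *For every $n\ge20$, some monotone function invariant under cyclic shifts has the faultless margin $\lceil\sqrt n\,\rceil$.*

(b) *Every faultless margin of a transitive monotone function satisfies $\varphi>\sqrt n/(30\ln^2n)$.*

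(c) *If the function is invariant under a solvable transitive group, then every faultless margin satisfies $\varphi>\sqrt{n/(24\ln n+30)}$.*

**Proof.** (a) Let $1\le\varphi\le n/4$. Suppose that $g$ is monotone and that $g(S_0)=1$ and $g([n]\setminus T_0)=0$ for some sets $S_0,T_0$ of size at most $\varphi$. Define the monotone function

$$f(x)=\begin{cases}0,&|x|<n/4+\varphi,\\ 1,&|x|>3n/4-\varphi,\\ g(x)&\text{otherwise.}\end{cases}$$

If $|z|<n/4$, then $z\in D_0^\varphi$. If $|z|\ge n/4$, add the elements of $S_0\setminus z$ to $z$, and continue adding elements until $\varphi$ have been added or $[n]$ is reached. The result is a one of $f$, so $z\notin D_0^\varphi$. Together with the dual argument, this gives

$$D_0^\varphi=\{z:|z|<n/4\},\qquad D_1^\varphi=\{x:|x|>3n/4\}.$$

Distances within a class are less than $n/2$, and distances between the classes exceed $n/2$. Hence (2) holds.

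The choice $g=x_1$ gives the margin $1$ mentioned above. For (a), take $\varphi=\lceil\sqrt n\,\rceil\le n/4$, and let $g(x)=1$ when $x$ contains $\varphi$ cyclically consecutive elements. As in the longest-run rule of [3], use $S_0=\{1,\dots,\varphi\}$ and $T_0=\{1,1+\varphi,1+2\varphi,\dots\}\cap[n]$.

(b), (c) Let $x\in D_1^\varphi$ and $z\in D_0^\varphi$ be a closest pair. By (2),

$$n\le\rho([n],x)+\rho(x,z)+\rho(z,\emptyset)<3d(\varphi).$$

Since $d(0)=1$, it follows that $\varphi\ge1$. The assertions now follow from the upper bounds on $d(\varphi)$ in Theorems 2 and 3 below. ∎

## 3. Structure of the sets $\Sigma(x)$

Fix a monotone function $f$, a transitive group $G$ preserving it, and an admissible margin $\varphi\ge1$. Put

$$L=\ln n,\qquad r=\lceil4\varphi L\rceil,\qquad m=r\varphi.$$

For a point $x$, consider the random $\varphi$-sets $S$ such that

$$\Pr\big[f((x\setminus T)\cup S)=1\big]\ge\tfrac34\quad\text{for every fixed $\varphi$-set }T.\tag{3}$$

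Let $\Sigma(x)$ be the set of their vectors of marginals $q=(\Pr[i\in S])_{i\in[n]}$. Each such vector lies in $[0,1]^n$ and has coordinate sum $\varphi$. The set $\Sigma(x)$ is compact and convex, and

$$\Sigma(x)\subseteq\Sigma(y)\ \text{ for }x\subseteq y,\qquad \Sigma(\gamma x)=\gamma\Sigma(x)\ \text{ for }\gamma\in G.\tag{4}$$

If $\Sigma(x)\ne\emptyset$, let $q(x)$ be its unique vector of least Euclidean norm. Then $q(\gamma x)=\gamma q(x)$.

The next lemma uses the counting and minimax argument familiar from [6, 7].

**Lemma 1.**

(a) *If $\rho(x,D_0^\varphi)>m$, then $\Sigma(x)\ne\emptyset$.*

(b) *If $\rho(x,D_1^\varphi)>m$, then $\max_iq_i\ge1/(2\varphi)$ for every $q\in\Sigma(x)$.*

**Proof.** (a) Fix any distribution of $T$, and put $w(S)=\Pr_T[f((x\setminus T)\cup S)=1]$. Draw $T_1,\dots,T_r$ independently and let $u$ be their union. Since $|u|\le m$, we have $x\setminus u\notin D_0^\varphi$. By (1), some $\varphi$-set $S$ satisfies $f((x\setminus u)\cup S)=1$. For this $S$ we have $f((x\setminus T_j)\cup S)=1$ for all $j$. Such an $S$ exists for every outcome, so

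$$1\le\sum_Sw(S)^r\le n^\varphi\max_Sw(S)^r.$$

Thus $\max_Sw(S)\ge e^{-1/4}>3/4$. As the distribution of $T$ was arbitrary, the minimax theorem gives a random $S$ satisfying (3).

(b) The dual of (a) gives a random $\varphi$-set $T$ with $\Pr[f((x\cup S)\setminus T)=0]\ge3/4$ for every fixed $\varphi$-set $S$. Independently, take a random $S$ satisfying (3) with marginals $q$. With probability at least $1/2$, the points $(x\setminus T)\cup S$ and $(x\cup S)\setminus T$ have different values of $f$. They coincide when $S\cap T=\emptyset$. Therefore

$$\tfrac12\le\mathbb E|S\cap T|\le\varphi\max_iq_i.\qquad∎$$

In both distance theorems we assume that the classes are far apart. We then average the vectors $q(x)$ until we obtain one that contradicts Lemma 1(b).

## 4. Distance between the classes for transitive groups

**Theorem 2.** *If $f$ is monotone and transitive, and $\varphi\ge1$ is admissible, then*

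$$d(\varphi)\le10\,\varphi\sqrt n\,\ln^2n.$$

We need two lemmas. Let $\mu_p$ be the distribution of a random subset of $[n]$ containing each element independently with probability $p$. The first lemma is a one-sided form of Marton's coupling [8].

**Lemma 2.** *Let $0<p<p+\varepsilon\le1$. Let $(X,W)$ be a random pair with finitely many values and $X\sim\mu_p$. Let $Z$ be a function of $W$ taking at most $M$ values. Then $(X,W)$ can be coupled with a set $X^+\sim\mu_{p+\varepsilon}$ so that $X^+$ is independent of $Z$ and*

$$\mathbb E|X\setminus X^+|\le\frac{\ln M}{8\varepsilon}.$$

**Proof.** Put $\pi_i=\Pr[i\in X\mid Z,\ X\cap[i-1]]$. Generate $Z$, and then independent uniform numbers $U_1,\dots,U_n\in[0,1]$. For $i=1,\dots,n$ in turn, put $i$ into $X$ if $U_i<\pi_i$, and into $X^+$ if $U_i<p+\varepsilon$. Finally, generate $W$ from its conditional distribution given $(Z,X)$. This gives the required distributions and independence.

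We have $(t-\varepsilon)_+\le t^2/(4\varepsilon)$ for all real $t$. By Pinsker's inequality,

$$\Pr[i\in X\setminus X^+]=\mathbb E(\pi_i-p-\varepsilon)_+\le\frac{\mathbb E(\pi_i-p)^2}{4\varepsilon}\le\frac{\mathbb E\,\mathrm{KL}(\pi_i\|p)}{8\varepsilon},$$

where $\mathrm{KL}$ is the relative entropy of Bernoulli distributions. By the chain rule, $\sum_i\mathbb E\,\mathrm{KL}(\pi_i\|p)$ is the mutual information of $X$ and $Z$, which is at most $\ln M$. ∎

The second lemma averages the vectors $q(x)$ along a binary tree. At each step we pay only for making the large coordinates of one summand independent of the other summand.

**Lemma 3.** *Let $k\ge1$ be an integer, let $0<p<p+k\varepsilon\le1$, and let $32k^22^k\varphi\le n$. Suppose that $\Sigma([n])\ne\emptyset$ and $\mu_p\{x:\Sigma(x)=\emptyset\}\le1/n$. Put*

$$\lambda_a=\frac{2^a\varphi}{n},\qquad\kappa=\frac{\varphi\ln(n+1)}{8\varepsilon}.$$

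*For each $a=0,\dots,k$ there is a random triple $(X,Y,v)$ with finitely many values such that $X\sim\mu_{p+a\varepsilon}$, always $2^{-a}v\in\Sigma(Y)$, and*

$$\mathbb Ev_i=\lambda_a,\qquad \mathbb E(e^{v_i}-1)\le2(a+1)\lambda_a\qquad(i\in[n]),\tag{5}$$

$$\mathbb E|Y\setminus X|\le2^a(1+a\kappa).\tag{6}$$

**Proof.** For $a=0$, take $X\sim\mu_p$. Let $Y=X$ if $\Sigma(X)\ne\emptyset$ and $Y=[n]$ otherwise, and put $v=q(Y)$. Then (6) holds. The distribution of $v$ is $G$-invariant, so transitivity gives $\mathbb Ev_i=\varphi/n$. The rest of (5) follows from $e^t-1\le2t$ on $[0,1]$.

Suppose that the triple has been constructed for some $a<k$. Let $Z=\lfloor v\rfloor$, taken coordinatewise. This nonnegative integer vector has sum at most $2^a\varphi$, so it takes at most $(n+1)^{2^a\varphi}$ values. Lemma 2, with $W=(Y,v)$, gives $X^+\sim\mu_{p+(a+1)\varepsilon}$ independent of $Z$, with $\mathbb E|X\setminus X^+|\le2^a\kappa$.

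Given $X^+$, draw two independent copies $(X',Y',v')$ and $(X'',Y'',v'')$ from the conditional distribution of $(X,Y,v)$. The new triple is

$$(X^+,\ Y'\cup Y'',\ v'+v'').$$

By (4) and convexity, $2^{-a-1}(v'+v'')\in\Sigma(Y'\cup Y'')$. The equality in (5) is preserved, and

$$\mathbb E|(Y'\cup Y'')\setminus X^+|\le2\,\mathbb E|Y\setminus X|+2\,\mathbb E|X\setminus X^+|\le2^{a+1}\big(1+(a+1)\kappa\big).$$

It remains to check the inequality in (5). The vector $\lfloor v'\rfloor$ is independent of $X^+$, and it is conditionally independent of $v''$ given $X^+$. Hence it is independent of $v''$. Likewise, $\lfloor v''\rfloor$ is independent of $v'$.

Write $\theta(t)=e^t-1$. If $s,t\in[0,1)$, then $\theta(s)\theta(t)\le(e-1)^2s\le3s$. If $s\ge1$, then $\theta(s)\le(e+1)\theta(\lfloor s\rfloor)$. Consequently, for all $s,t\ge0$,

$$\theta(s)\theta(t)\le3s+4\theta(\lfloor s\rfloor)\theta(t)+4\theta(s)\theta(\lfloor t\rfloor).$$

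By the independence just proved and the hypothesis on $k$,

$$\mathbb E\,\theta(v_i')\theta(v_i'')\le3\lambda_a+32(a+1)^2\lambda_a^2\le4\lambda_a.$$

Finally, $\theta(s+t)=\theta(s)+\theta(t)+\theta(s)\theta(t)$ gives

$$\mathbb E\,\theta(v_i'+v_i'')\le4(a+1)\lambda_a+4\lambda_a=2(a+2)\lambda_{a+1}.\qquad∎$$

**Proof of Theorem 2.** Suppose that $d=d(\varphi)>10\varphi\sqrt nL^2$. Since $d\le n$, we have

$$1\le\varphi<\frac{\sqrt n}{10L^2}.\tag{7}$$

For $n\ge3$ this forces $n>10^6$. It also gives $m\le5\varphi^2L<d/8$.

Put $h(x)=\rho(x,D_0^\varphi)$. Since $D_0^\varphi$ is closed downwards,

$$h(y)\le h(x)+|y\setminus x|\quad\text{for all }x,y.\tag{8}$$

As $h(\emptyset)=0$ and $h([n])\ge d$, there is $p\in(0,1)$ with $\mathbb E_{\mu_p}h=d/4$. By (8), $d\le d/4+(1-p)n$, so $p+d/(4n)\le1$. Lemma 1(a) shows that $\Sigma([n])\neq\emptyset$. Together with the bounded differences inequality [9], it also gives

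$$\mu_p\{x:\Sigma(x)=\emptyset\}\le\mu_p\{h\le d/8\}\le e^{-2(d/8)^2/n}\le1/n.$$

Let $k$ be the least integer with $2^k>2\varphi\ln(10n)$. Since $\ln(10n)\le\frac76L$, it follows from (7) that

$$2^k\le5\varphi L<\sqrt n,\qquad k<L,\qquad 32k^22^k\varphi\le160\varphi^2L^3<n.$$

Apply Lemma 3 with $\varepsilon=d/(4kn)$ and $a=k$. The resulting triple satisfies

$$\mathbb E|Y\setminus X|\le2^k\left(1+\frac{k^2\varphi n\ln(n+1)}{2d}\right)\le\frac{5\varphi^2nL^4}{d}<\frac d{20}.$$

By (8) and the monotone coupling of $\mu_p$ with $\mu_{p+k\varepsilon}$, we have $\mathbb Eh(X)\le d/4+k\varepsilon n=d/2$. Hence $\mathbb Eh(Y)\le0.6d$. Also $\mathbb E\sum_ie^{v_i}\le2n$ by (5). Markov's inequality gives

$$\Pr[h(Y)\ge0.8d]\le\tfrac34,\qquad\Pr[\max_iv_i>\ln(10n)]\le\tfrac15.$$

Choose an outcome in which neither event occurs. Then $\rho(Y,D_1^\varphi)\ge d-h(Y)>m$. However, every coordinate of $2^{-k}v\in\Sigma(Y)$ is less than $1/(2\varphi)$. This contradicts Lemma 1(b). ∎

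**Corollary 1.** *Let $f$ be monotone and transitive. Let $\varphi\ge1$ and $0\le a<b\le n$ be integers with $b-a>10\varphi\sqrt n\ln^2n$. Then $f$ is constant on a ball of radius $\varphi$ whose centre satisfies $a<|x|<b$.*

**Proof.** Let $f'$ equal $0$ for $|x|\le a+\varphi$, equal $1$ for $|x|\ge b-\varphi$, and agree with $f$ elsewhere. It is monotone and transitive, and $\varphi$ is admissible for it. By Theorem 2, its classes are at distance less than $b-a$. So either its class of ones contains a point with $|x|<b$, or its class of zeros contains a point with $|x|>a$.

In the first case $|x|>a+\varphi$. Deleting any $\varphi$ elements of $x$ leaves a one of $f'$ of size less than $b-\varphi$, which is therefore a one of $f$. The second case is dual. ∎

## 5. Distance between the classes for solvable groups

**Theorem 3.** *If a monotone function $f$ is invariant under a solvable transitive group $G$, and $\varphi\ge1$ is admissible, then*

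$$d(\varphi)<\varphi^2(8\ln n+10).$$

We use the following special case of the Borsuk–Ulam theorem of Clapp and Puppe [10, Theorem 6.4].

> Let an elementary abelian $p$-group act simplicially on a triangulated sphere of dimension $e\ge1$ and on a finite complex of dimension less than $e$. Suppose that no point of either space is fixed by the whole group. Then there is no equivariant continuous map from the sphere to the complex.

The join construction below is standard [11]. The use of equivariant topology for transitive monotone functions goes back to [12].

**Proof.** Since $2m+8\varphi^2\le\varphi^2(8L+10)$, it suffices to refute $d(\varphi)\ge2m+8\varphi^2$. Assume this inequality. Call a point *low* if it is within distance $m$ of $D_0^\varphi$, *high* if it is within distance $m$ of $D_1^\varphi$, and *neutral* otherwise. The low points are closed downwards and the high points are closed upwards. A low point and a high point are at distance at least $8\varphi^2$.

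*Choice of a sublattice.* Take a series $G=G_0>\dots>G_t=1$ of normal subgroups of $G$ with elementary abelian factors. By normality and transitivity, all orbits of a given $G_j$ have the same size.

Choose the largest $j$ for which there are a low $G_j$-invariant set $z$ and a $G_j$-orbit $B$ with $z\cup B$ high. The value $j=0$ qualifies, with $z=\emptyset$, and $j=t$ does not. Put $H=G_{j+1}$ and $Q=G_j/H$. Let $b$ be the size of an $H$-orbit, and put $s=|B|/b$. Each $G_j$-orbit consists of $s$ orbits of $H$, which $Q$ permutes transitively.

The $H$-invariant sets between $z$ and $z\cup B$ form a Boolean lattice $\mathcal B$ of rank $s$, on which $Q$ acts. By the maximality of $j$, no maximal chain of $\mathcal B$ passes directly from a low set to a high set. Let $\ell$ be the least number of neutral sets on a maximal chain. Then $1\le\ell\le s-1$ and $(\ell+1)b\ge8\varphi^2$. Hence

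$$\ell b\ge4\varphi^2.\tag{9}$$

Let $K$ be the complex of chains in $\mathcal B\setminus\{z,z\cup B\}$. It is a sphere of dimension $s-2$. Let $K_1$ and $K_2$ be the subcomplexes induced by the neutral vertices and by the remaining vertices. A face of $K_2$ has at most $s-1-\ell$ vertices.

*Construction of the map.* By Lemma 1(a), $q(x)$ is defined at every vertex of $K_1$. Extend it affinely to each face. If $\xi$ lies in a face with largest vertex $y$, then $q(\xi)\in\Sigma(y)$ by (4) and convexity. As $y$ is neutral, Lemma 1(b) gives $\max_iq_i(\xi)\ge1/(2\varphi)$.

The vertices are $H$-invariant, so $q(\xi)$ has a constant value $q_O(\xi)$ on each $H$-orbit $O\subseteq[n]$. Give $O$ the weight

$$\Big(q_O(\xi)-\frac1{4\varphi}\Big)_+.$$

At least one weight is positive. Since the coordinates of $q(\xi)$ sum to $\varphi$, fewer than $4\varphi^2/b$ weights are positive. By (9), their number is at most $\ell-1$. In particular, $\ell\ge2$ and $s\ge3$.

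Let $\Lambda$ be the complex of all sets of at most $\ell-1$ orbits of $H$. Normalizing the weights to sum to $1$ gives a continuous $Q$-equivariant map $K_1\to\Lambda$. Joining it with the identity of $K_2$ gives an equivariant map

$$K\subseteq K_1*K_2\longrightarrow\Lambda*K_2.$$

A face of the target has at most $s-2$ vertices, so the target has dimension at most $s-3$.

A point fixed by $Q$ would lie in the relative interior of a nonempty $Q$-invariant face. A nonempty $Q$-invariant set of $H$-orbits has at least $s$ members, so $\Lambda$ has no such face. A $Q$-invariant chain consists of $Q$-invariant sets, and the only such sets in $\mathcal B$ are $z$ and $z\cup B$. Thus neither $K$ nor $\Lambda*K_2$ has a fixed point. This contradicts the theorem quoted above. ∎

The logarithm in Theorem 3 cannot be omitted.

**Theorem 4.** *For all sufficiently large $n$ and every integer $\varphi$ with $\ln n\le\varphi\le n^{1/5}$, there is a cyclically invariant monotone function for which $\varphi$ is admissible and*

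$$d(\varphi)\ge\frac{\varphi^2\ln n}{130\ln\varphi}.$$

**Proof.** Put $t=\lfloor\varphi L/10\rfloor$ and $k=\lfloor\varphi t/(12\ln\varphi)\rfloor$. For large $n$, the number $k$ is at least the claimed bound, and

$$\varphi<t\le k/2,\qquad\varphi t<n,\qquad2k<\varphi^3,\qquad\frac{n-k}{2k}\ge\sqrt n.$$

Select each $t$-subset of $[n]$ independently with probability $n^{-\varphi/4}/\binom{2k}t$. We claim that, with positive probability, both of the following hold:

1. Every $2k$-set contains cyclic shifts of fewer than $2k$ selected sets.
2. Every $k$-set contains all but $\varphi$ elements of some selected set.

For a fixed $2k$-set, the count in property 1 is a sum of independent indicators with mean at most $n^{1-\varphi/4}\le n^{-2}$. It reaches $2k$ with probability at most $n^{-4k}$. There are at most $n^{2k}$ sets to consider.

For property 2, observe that

$$\binom{2k}t\le\binom{2k}{t-\varphi}\binom{2k}\varphi\le3^tn^{-\varphi/2}\binom k{t-\varphi}\binom{n-k}\varphi.$$

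The expected number of selected sets with exactly $\varphi$ elements outside a fixed $k$-set is therefore at least $n^{\varphi/4}3^{-t}\ge n$. The probability that there are none is at most $e^{-n}$, and there are at most $2^n$ sets to consider. This proves the claim.

Fix a selection with both properties. Call the cyclic shifts of the selected sets *terms*, and let $f(x)=1$ when $x$ contains a term. We have $\emptyset\in D_0^\varphi$ because $t>\varphi$. We have $[n]\in D_1^\varphi$ because a $\varphi$-set meets at most $\varphi t<n$ of the $n$ shifts of a selected set. So $\varphi$ is admissible. By property 2, every member of $D_0^\varphi$ has fewer than $k$ elements.

A selected set has at most $2k$ shifts inside a given $2k$-set $y$. By property 1, $y$ therefore contains at most $4k^2<\varphi^6$ terms. Choose $\varphi$ elements of $y$ independently and uniformly. They all miss a given term contained in $y$ with probability at most $e^{-\varphi t/(2k)}\le\varphi^{-6}$. Some choice thus meets every term in $y$, so $y\notin D_1^\varphi$. Every member of $D_1^\varphi$ consequently has more than $2k$ elements, and $d(\varphi)>k$. ∎

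## 6. Concluding remarks

Let $\Phi(n)$ be the least faultless margin among all transitive monotone functions of $n$ variables. For $n\ge20$, Theorem 1 gives

$$\frac{\sqrt n}{30\ln^2n}<\Phi(n)\le\lceil\sqrt n\,\rceil,\qquad\text{and hence}\qquad\log\Phi(n)\sim\tfrac12\log n.$$

For cyclically invariant functions, Theorem 1(c) reduces the gap to a factor $O(\sqrt{\ln n})$. The same holds for all transitive functions when $n$ is a power of a prime $p$, because a Sylow $p$-subgroup of a transitive group of that degree is itself transitive.

We have not proved that $\Phi(n)$ has order exactly $\sqrt n$. This cannot be done by removing the logarithm from Theorem 3 for all margins: at $\varphi=\lceil\ln n\rceil$, Theorem 4 shows that the bound is sharp within a factor $O(\ln\ln n)$. We also leave open whether Theorem 3 holds without solvability.
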